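# Armijo Thresholds for Steepest Descent in Strongly Convex Variable Order Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theory of the steepest descent-like method for variable orders assumes that a single pointed cone contains all the ordering cones. We study when this hypothesis can be dropped for smooth strongly convex problems. On a compact convex set containing the iterates, let $\kappa=LM/\mu$, where $L$ and $M$ are Lipschitz constants of the order and of the objective, and $\mu$ is the modulus of convexity. For $\kappa\le 1/2$, the critical value of the Armijo parameter $\sigma$ is exactly $\kappa/(1+\kappa)$. Above it the iterates converge linearly, and below it they may have no stationary accumulation point. For $1/2<\kappa<1$, we prove convergence if $\sigma>\max\{1/2,\kappa^2\}$ and construct cycles if $\sigma<2\kappa^2-1$. In particular, some $\sigma$ guarantees convergence if and only if $\kappa<1$.

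**Keywords** Armijo rule · cycling · steepest descent · strong convexity · variable order · vector optimization

**Mathematics Subject Classification (2010)** 90C29 · 90C30

## 1 Introduction

In a variable order problem, each point $x$ carries its own cone $K(x)$, which decides whether another value of the objective $F$ is better than $F(x)$; see [1]. Such a preference need not be transitive, so a chain of improvements may return to its starting point.

Bello Cruz and Bouza Allende [2] extended the steepest descent method of [3, 4] to this setting. They proved that its accumulation points are stationary if the generators of the dual cones vary in a Lipschitz way and all the cones $K(x)$ lie in one Daniell cone. The latter hypothesis forces the objective values to decrease in a fixed partial order, and so rules out cycles in advance. A common cone is also assumed for the inexact projected gradient method in [5, Theorem 4.3]. In both works the Armijo parameter $\sigma\in(0,1)$ is arbitrary. Strong convexity for variable orders was considered in [6], in connection with a Newton-like method.

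One may hope that the common cone is unnecessary when the order varies slowly in comparison with the curvature of $F$. The closest results we know concern scalar losses that depend on the current decision [7, 8]. There, gradient descent with a prescribed small step converges if a certain ratio of sensitivity to strong convexity is below one, and it may fail otherwise [8]. The analogous ratio here is $\kappa=LM/\mu$, where $L$ is the Lipschitz constant of the generators, $M$ is that of $F$, and $\mu$ is the modulus of strong convexity. All three are taken on a compact convex set containing the iterates.

However, the method of [2] accepts any trial step that passes an Armijo test in the current order. We show that the outcome then depends on $\sigma$.

- For $\kappa\le1/2$, the method converges linearly if $\sigma>\kappa/(1+\kappa)$. If $\sigma<\kappa/(1+\kappa)$, it can fail on a quadratic problem with one variable and two objectives. Thus the customary value $\sigma=10^{-4}$ tolerates only a ratio of about $10^{-4}$.
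- If the order is given by a single variable weight, and the set above contains a stationary point, then $\kappa/(1+\kappa)$ is the threshold for every $\kappa<1$.
- For pointed cones that formula is false when $\kappa$ is close to one. For $1/\sqrt2\le\kappa<1$, the method converges if $\sigma>\kappa^2$ and may cycle if $\sigma<2\kappa^2-1$. At $\kappa=1$, cycles occur for every $\sigma$.

These thresholds involve neither the dimensions nor the Lipschitz constant of the Jacobian. For pointed cones and $1/2<\kappa<1$ we obtain bounds, but not the exact threshold.

Section 2 recalls the algorithm, and Section 3 introduces the class of problems and a merit function. Convergence is proved in Section 4. The examples are constructed in Section 5.

## 2 Preliminaries

Norms are Euclidean, $B(x,r)$ is a closed ball and $\operatorname{dist}$ is the Hausdorff distance. Throughout, $F:\mathbb R^n\to\mathbb R^m$ has a locally Lipschitz Jacobian $\nabla F$. Each $K(x)\subset\mathbb R^m$ is a closed convex cone with nonempty interior. It is pointed, except in Proposition 4.1 and Remark 5.1; no proof uses pointedness. As in [2], $G(x)$ is a compact set of unit vectors whose convex hull generates the dual cone of $K(x)$. Hence
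$$K(x)=\{\xi\in\mathbb R^m: y^T\xi\ge0\text{ for all }y\in G(x)\}.$$

A point $x$ is a *minimizer* iff no $z$ satisfies $F(x)-F(z)\in K(x)\setminus\{0\}$. It is *stationary* iff the image of $\nabla F(x)$ does not meet $-\operatorname{int}K(x)$. Equivalently, by [2, Proposition 4.1],
$$\phi(x,v):=\max_{y\in G(x)}y^T\nabla F(x)v\ge0\quad\text{for all }v\in\mathbb R^n.$$

The method of [2] uses parameters $\sigma\in(0,1)$ and $\beta_k\ge\delta>0$.

**Algorithm A** Choose $x^0\in\mathbb R^n$. At $x^k$, let $v^k$ minimize $\|v\|^2/2+\beta_k\phi(x^k,v)$, and stop if $v^k=0$. Otherwise, let $j(k)$ be the least integer $j\ge0$ such that
$$F(x^k)+\sigma2^{-j}\nabla F(x^k)v^k-F(x^k+2^{-j}v^k)\in K(x^k),\tag{1}$$
and put $x^{k+1}=x^k+2^{-j(k)}v^k$.

We write $t_k:=2^{-j(k)}\beta_k$. Let $g(x)$ be the element of least norm in $\operatorname{conv}\{\nabla F(x)^Ty:y\in G(x)\}$, and let
$$U(x,z):=\min_{y\in G(x)}y^T\big(F(x)-F(z)\big).$$
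Thus $U(x,z)\ge0$ iff $F(x)-F(z)\in K(x)$. The next facts are standard for fixed cones.

**Proposition 2.1** *The following statements hold:*

*(i) A point $x$ is stationary iff $g(x)=0$. Moreover, $v^k=-\beta_kg(x^k)$.*

*(ii) $U(x^k,x^{k+1})\ge\sigma t_k\|g(x^k)\|^2$.*

*(iii) If $\{x^k\}$ is bounded, then $\underline t:=\inf_kt_k>0$.*

*Proof* (i) Write $g=g(x)$. The least norm property gives
$$y^T\nabla F(x)g\ge\|g\|^2\quad\text{for all }y\in G(x).\tag{2}$$
Hence $\phi(x,v)\ge\langle g,v\rangle$ for all $v$, with equality at $v=-\beta g$ for each $\beta>0$. Both claims follow.

(ii) Multiply (1) by $y\in G(x^k)$ and use (2).

(iii) Let $\Lambda>0$ be a Lipschitz constant of $\nabla F$ on a ball containing all the points $x^k$ and $x^k-g(x^k)$. For $x=x^k$, $y\in G(x)$ and $0<t\le1$, inequality (2) yields
$$y^T\big(F(x)-\sigma t\nabla F(x)g-F(x-tg)\big)\ge t\|g\|^2(1-\sigma-\Lambda t/2).$$
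So every trial with $t\le t_*:=\min\{1,2(1-\sigma)/\Lambda\}$ is accepted, and $t_k\ge\min\{\delta,t_*/2\}$. □

## 3 Slowly Varying Orders

We compare the speed at which the order changes with the curvature of the objective.

**Definition 3.1** *Let $\Omega\subset\mathbb R^n$ be compact and convex, and let $\kappa>0$. The problem has ratio at most $\kappa$ on $\Omega$ iff there are $\mu>0$ and $L,M\ge0$, with $LM\le\kappa\mu$, such that for all $x,z\in\Omega$:*

*(H1) $y^T\big[(1-t)F(x)+tF(z)-F(x+t(z-x))\big]\ge\frac\mu2t(1-t)\|z-x\|^2$ for all $y\in G(x)$ and $t\in[0,1]$;*

*(H2) $\operatorname{dist}(G(x),G(z))\le L\|x-z\|$;*

*(H3) $\|F(x)-F(z)\|\le M\|x-z\|$.*

Condition (H1) holds if $y^TF$ is $\mu$-strongly convex for every generator $y$. Condition (H2) is the Lipschitz hypothesis of [2]. The definition of $K$-convexity in [2] takes the cone at the intermediate point instead of at $x$; we treat that variant in Remark 5.2.

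**Proposition 3.1** *If the problem has ratio at most $\kappa$ on $\Omega$, then for all $x,x',z\in\Omega$ and $t\in[0,1]$:*

*(i) $U(x,z)\le\langle g(x),x-z\rangle-\frac\mu2\|z-x\|^2$;*

*(ii) $U(x,x+t(z-x))\ge tU(x,z)+\frac\mu2t(1-t)\|z-x\|^2$;*

*(iii) $U(x,z)\ge U(x,x')+U(x',z)-\kappa\mu\|x'-x\|\,\|z-x'\|$.*

*Items (i) and (ii) need only (H1).*

*Proof* (i) Divide (H1) by $t$ and let $t\to0$. This gives
$$U(x,z)\le\langle\nabla F(x)^Ty,x-z\rangle-\tfrac\mu2\|z-x\|^2$$
for each $y\in G(x)$. Now take a convex combination that represents $g(x)$.

(ii) Rearrange (H1) and minimize over $y$.

(iii) Given $y\in G(x)$, choose $y'\in G(x')$ with $\|y-y'\|\le L\|x-x'\|$. Then
$$y^T(F(x)-F(z))=y^T(F(x)-F(x'))+y'^T(F(x')-F(z))+(y-y')^T(F(x')-F(z)),$$
and the last term is at least $-LM\|x'-x\|\,\|z-x'\|$. □

Item (iii) measures the failure of transitivity. It resembles the Lipschitz-type condition used for equilibrium problems in [9].

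For $0<\kappa<1$, we define $\tau=\tau(\kappa)$ and $\lambda=\lambda(\kappa)$ by
$$(\tau,\lambda):=\begin{cases}\big(\kappa/(1+\kappa),\ \kappa^2\big),&\kappa\le1/2,\\[2pt] \big(\max\{1/2,\kappa^2\},\ 1/2\big),&\kappa>1/2.\end{cases}$$
Our merit function is
$$W(x):=\max_{z\in\Omega}\Big\{U(x,z)+\frac{\lambda\mu}2\|z-x\|^2\Big\},\qquad x\in\Omega.$$
Related functions for the Pareto order are studied in [10], where the quadratic term is absent or subtracted. Here it is added, so that distant improvements are rewarded. Taking $z=x$ for the lower bound and using Proposition 3.1(i) for the upper bound, we get
$$0\le W(x)\le\frac{\|g(x)\|^2}{2\mu(1-\lambda)}\le\frac{\|g(x)\|^2}{\mu}.\tag{3}$$

## 4 Convergence of the Method

The main estimate says that the change of order during a step costs at most $\tau$ times the predicted decrease $t\|g(x)\|^2$.

**Lemma 4.1** *Suppose that the problem has ratio at most $\kappa<1$ on $\Omega$ and that $\sigma\ge\tau$. Let $x$ and $x'=x-tg(x)\ne x$ belong to $\Omega$, where $t>0$. If $U(x,x')\ge\sigma t\|g(x)\|^2$, then*
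$$W(x')\le W(x)-(\sigma-\tau)t\|g(x)\|^2.$$

*Proof* Replacing $F$ by $F/\mu$ and $t$ by $\mu t$, we may assume that $\mu=1$. If $1/2<\kappa<1/\sqrt2$, we increase $\kappa$ to $1/\sqrt2$, which changes neither $\tau$ nor $\lambda$. Two regimes remain:
$$\text{(I)}\quad\kappa\le\tfrac12,\ \ \lambda=\kappa^2,\ \ \tau=\tfrac{\kappa}{1+\kappa};\qquad\qquad\text{(II)}\quad\lambda=\tfrac12,\ \ \tau=\kappa^2\in[\tfrac12,1).$$
Put $a=\|g(x)\|$, $s=ta$, $\nu=1-\lambda$, and
$$\Delta=(\sigma-\tau)as,\qquad d=(1-\tau)a-\frac s2,\qquad E=\tau a+\frac{\lambda s}2.$$
We must show that $W(x')\le W(x)-\Delta$. By Proposition 3.1(i), $\tau as\le U(x,x')\le as-s^2/2$. Hence $d\ge0$.

Let $z$ attain the maximum in $W(x')$, and let $r=\|z-x'\|$. If $r=0$, then $W(x')=0$ and $W(x)\ge U(x,x')\ge\Delta$, as required. So assume that $r>0$, and define
$$c=\frac{\langle z-x',x'-x\rangle}{rs}\in[-1,1],\qquad\eta=\kappa-\lambda c>0,\qquad P=\frac{U(x',z)}r+\frac r2.$$

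For $\theta\in[0,r]$, let $z_\theta=x'+\theta(z-x')/r$. Proposition 3.1(ii) gives $U(x',z_\theta)\ge\theta P-\theta^2/2$, with equality at $\theta=r$. Set
$$\psi(\xi):=\max_{0\le\theta\le r}\big(\theta\xi-\nu\theta^2/2\big).$$
The choice of $z$ then implies
$$W(x')=rP-\nu r^2/2=\psi(P).\tag{4}$$
In particular $P>0$, because $W(x')\ge0$. By Proposition 3.1(iii),
$$U(x,z_\theta)\ge\Delta+\tau as+\theta(P-\kappa s)-\theta^2/2.\tag{5}$$
Since $\|z_\theta-x\|^2=s^2+2sc\theta+\theta^2$, using the points $z_\theta$ in the definition of $W(x)$ gives
$$W(x)-\Delta\ge sE+\psi(P-s\eta).\tag{6}$$
On the other hand, Proposition 3.1(i) gives $U(x,z)\le a(s+rc)-(s^2+2scr+r^2)/2$. Comparing this with (5) at $\theta=r$, we obtain
$$P\le(a-s)c+\kappa s+\frac{ds}r.\tag{7}$$

*Case 1: $P\le s\eta$.* As $\psi\ge0$, by (6) it suffices to prove that $W(x')\le sE$. From (4),
$$W(x')\le\frac{P^2}{2\nu}\le\frac{s^2\eta^2}{2\nu}.$$

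In regime (I), $d\ge0$ means that $\tau a\ge\kappa s/2$, so $sE\ge\kappa(1+\kappa)s^2/2$. The claim follows from
$$\frac{\eta^2}\nu\le\frac{\kappa^2(1+\kappa)}{1-\kappa}\le\kappa(1+\kappa).$$

In regime (II), $d\ge0$ implies that $a\ge s$. If $c\ge0$, then $\eta\le\kappa$ and $W(x')\le\tau s^2\le sE$. If $c<0$, then (4) and (7) give
$$W(x')\le ds+\kappa sr-\frac{r^2}4\le ds+\tau s^2=(1-\tau)as+\Big(\tau-\frac12\Big)s^2\le\frac{as}2\le sE.$$

*Case 2: $P>s\eta$.* For $\xi>0$ we have $\psi'(\xi)=\min\{\xi/\nu,r\}$. Let $\vartheta$ be the mean value of $\psi'$ over $[P-s\eta,P]$. Then
$$\psi(P)-\psi(P-s\eta)=s\eta\vartheta,\qquad0<\vartheta\le r,\qquad\nu\vartheta\le P-\frac{s\eta}2.$$
By (4) and (6), it suffices to prove that $\eta\vartheta\le E$. From (7) and $d\ge0$,
$$\nu\vartheta\le(a-s)c+\frac s2(\kappa+\lambda c)+\frac{ds}\vartheta.$$

Suppose that $E/\eta<\vartheta$. Then the last inequality holds strictly with $E/\eta$ in place of $\vartheta$. Divide $a,s,d,E$ by $E/\eta$ and keep the same letters. This gives $E=\eta$, that is, $\tau a=\kappa-\lambda(c+s/2)$, together with
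$$\nu<Q:=(a-s)c+\frac s2(\kappa+\lambda c)+(1-\tau)as-\frac{s^2}2.\tag{8}$$

In regime (I), we have $a=(1+\kappa)(1-\kappa c-\kappa s/2)$. Substitution yields
$$\nu-Q=\frac{1+\kappa}2\Big[(s+c-1)^2+(1-2\kappa)(1-c^2)\Big]+\frac{\kappa s}2(1+c)\ge0,$$
which contradicts (8).

In regime (II), put $q=\kappa-c-s/2$, so that $a=(\kappa+q)/(2\tau)$. Substitution yields
$$4\tau(Q-\nu)=2\Big(\frac s2-q\Big)\Big(q-\frac{\tau s}2\Big)-\kappa(3\tau-1)s.$$
By (8), the first term on the right is positive. This forces $q>0$, and hence $s<2(\kappa-c)<4$. That term is then at most $(1-\tau)^2s^2/8<s/8$. But $\kappa(3\tau-1)\ge1/(2\sqrt2)>1/8$, so $Q<\nu$, again a contradiction. □

**Theorem 4.1** *Suppose that*

*(i) the problem has ratio at most $\kappa<1$ on $\Omega$;*

*(ii) $\varepsilon:=\sigma-\tau(\kappa)>0$;*

*(iii) Algorithm A generates an infinite sequence $\{x^k\}\subset\Omega$.*

*Then $\{x^k\}$ converges to a stationary point $x^*$. With $R_0:=2\|g(x^0)\|/(\varepsilon\mu)$,*
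$$\sum_{k\ge0}\|x^{k+1}-x^k\|\le R_0,\qquad\|x^k-x^*\|\le R_0(1-\varepsilon\mu\underline t)^{k/2}.$$

*Proof* Write $W_k=W(x^k)$ and $a_k=\|g(x^k)\|>0$. Proposition 2.1(ii), Lemma 4.1 and (3) give
$$0\le W_{k+1}\le W_k-\varepsilon t_ka_k^2\le(1-\varepsilon\mu\underline t)W_k.$$
In particular $W_k>0$. As in the usual Łojasiewicz argument, we use $a_k\ge\sqrt{\mu W_k}$ to get
$$\sqrt{W_k}-\sqrt{W_{k+1}}\ge\frac{\varepsilon t_ka_k^2}{2\sqrt{W_k}}\ge\frac{\varepsilon\sqrt\mu}2\|x^{k+1}-x^k\|.\tag{9}$$
So the length of the sequence from $x^k$ onwards is at most $2\sqrt{W_k/\mu}/\varepsilon$. Since $W_0\le a_0^2/\mu$, convergence and both estimates follow.

Finally, $a_k\le\|x^{k+1}-x^k\|/\underline t\to0$. By (H2) and the continuity of $\nabla F$, the function $\|g(\cdot)\|$ is continuous on $\Omega$. Hence $g(x^*)=0$. □

The confinement of the iterates can be guaranteed from the initial data.

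**Corollary 4.1** *Let (i) and (ii) of Theorem 4.1 hold with $\Omega=B(x^0,R)$ and $R>R_0$, and let (H1) hold for all $x,z\in\mathbb R^n$. Then Algorithm A remains in $\Omega$, and it stops at or converges linearly to a minimizer.*

*Proof* Suppose that $x^{k+1}$ is the first iterate outside the interior of $\Omega$. Choose $\theta\in(0,1]$ so that $x'=x^k+\theta(x^{k+1}-x^k)$ lies on the boundary. By Proposition 3.1(ii), $U(x^k,x')\ge\sigma\theta t_k\|g(x^k)\|^2$. Hence (9) applies to every step of $x^0,\dots,x^k,x'$. Summing gives $R\le R_0$, a contradiction.

At the last iterate or at the limit, $g(x^*)=0$. Proposition 3.1(i) then gives $U(x^*,z)<0$ for every $z\ne x^*$, so $x^*$ is a minimizer. □

If $G(x)$ is a single vector, then $K(x)$ is a half-space and Algorithm A is Armijo gradient descent on a weighted sum whose weights are updated at each iterate. In this case the value $\kappa/(1+\kappa)$ works for all $\kappa<1$.

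**Proposition 4.1** *Let $G(x)=\{y(x)\}$ for all $x$. Suppose that the problem has ratio at most $\kappa<1$ on $\Omega$, and that $\Omega$ contains a stationary point $z$ and an infinite sequence $\{x^k\}$ generated by Algorithm A. If $\sigma>\kappa/(1+\kappa)$, then $x^k\to z$.*

*Proof* Assume again that $\mu=1$, and write $f_x=y(x)^TF$. Consider a step from $x$ to $x'=x-tg(x)$. Put $s=\|x'-x\|$, $r=\|x-z\|$ and $r'=\|x'-z\|$.

The function $f_x-f_z$ is $\kappa r$-Lipschitz on $\Omega$. Also, $f_z(w)-f_z(z)\ge\|w-z\|^2/2$ on $\Omega$, by Proposition 3.1(i). Together with Proposition 2.1(ii), these facts give
$$f_z(x')-f_z(x)\le\kappa rs-\frac{\sigma s^2}t,\qquad U(x,z)\ge\frac{\sigma s^2}t+\frac{r'^2}2-\kappa rr'.\tag{10}$$
Since $\langle g(x),x-z\rangle\ge U(x,z)+r^2/2$, we obtain
$$r'^2-r^2\le(1-2\sigma)s^2-t(r^2+r'^2-2\kappa rr')\le\frac{1-\kappa}{1+\kappa}s^2-\frac{1-\kappa}2t(r+r')^2.$$

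Multiply this by $(1+\kappa)/(1-\kappa)$. Add the inequality $r'^2-r^2\le2r's-s^2$, which follows from $r\ge|r'-s|$, and add $2/\kappa$ times the first inequality of (10). For the nonnegative function
$$V(w):=\frac{2\|w-z\|^2}{1-\kappa}+\frac2\kappa\big(f_z(w)-f_z(z)\big),$$
the result is
$$V(x')-V(x)\le2s(r+r')-\frac{1+\kappa}2t(r+r')^2-\frac{2\sigma s^2}{\kappa t}\le-\frac2\kappa\Big(\sigma-\frac\kappa{1+\kappa}\Big)\frac{s^2}t.$$
Hence $\sum_kt_k\|g(x^k)\|^2<\infty$, and $g(x^k)\to0$ by Proposition 2.1(iii). The conclusion follows from $\|g(x)\|r\ge U(x,z)+r^2/2\ge(1-\kappa)r^2$. □

## 5 Failure of the Method

Both examples add a linear term, depending on the current point, to fixed strongly convex functions. Such perturbations of a quadratic are familiar from the scalar examples in [7, 8]. We first show how to produce them with pointed cones.

Let $f_0,\dots,f_N:\mathbb R^n\to\mathbb R$ be $C^\infty$ and $1$-strongly convex. Let $p:\mathbb R^n\to\mathbb R^n$ be bounded and $\kappa_1$-Lipschitz. Denote by $\mathbf e_0,\dots,\mathbf e_N$ the canonical basis of $\mathbb R^{N+1}$. For $A\ge1$, define
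$$F(z)=\big(f_0(z),\dots,f_N(z),Az\big),\qquad w_{j,u}(x)=\Big(\mathbf e_j,\ \frac{p(x)}A+\frac u{A^2}\Big).\tag{11}$$
Here either $0\le j\le N$ and $u=0$, or $j=N$ and $u$ is a canonical basis vector of $\mathbb R^n$. Let $G(x)$ consist of the vectors $y_{j,u}(x)=w_{j,u}(x)/\|w_{j,u}(x)\|$, and let $K(x)$ be the cone that they determine. Thus
$$y_{j,u}(x)^TF(z)=\frac{f_j(z)+\langle p(x)+u/A,z\rangle}{\|w_{j,u}(x)\|},\tag{12}$$
and the denominators tend to $1$ as $A\to\infty$, uniformly in $x$.

**Lemma 5.1** *For problem (11), every $K(x)$ is pointed and has nonempty interior, $G$ is globally Lipschitz, and the functions (12) are strongly convex on $\mathbb R^n$ with a common modulus. Given a compact convex set $\Omega$ and $\kappa>\kappa_1$, the problem has ratio at most $\kappa$ on $\Omega$ for all large $A$.*

*Proof* The vectors $w_{j,u}(x)$ form a basis of $\mathbb R^{N+1+n}$, so $K(x)$ is linearly isomorphic to an orthant. Their norms are at least one, and normalization is nonexpansive outside the open unit ball. Hence (H2) holds globally with $L=\kappa_1/A$.

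By (12), a common modulus is $\mu=1/\sup_{j,u,x}\|w_{j,u}(x)\|$, which tends to $1$. If $C$ is a Lipschitz constant of $(f_0,\dots,f_N)$ on $\Omega$, then (H3) holds with $M=\sqrt{A^2+C^2}$. Thus $LM/\mu\to\kappa_1$. □

These problems are therefore $K$-convex in the sense of [2]. For bounded $\beta_k$, they satisfy all the hypotheses of [2, Theorem 5.1] other than that of the common cone. Below, $\Pi$ denotes the projection onto $B(0,1)$.

In the first example, the line search accepts steps that overshoot the solution.

**Theorem 5.1** *Let $0<\kappa\le1$, $0<\sigma<\kappa/(1+\kappa)$, $0<r\le1$ and $R\ge1/\sigma$. Put $X=\{x\in\mathbb R:r\le|x|\le R\}$. There are a problem (11) with $F(z)=(z^2/2,Az)$ and a compact interval $J\subset(0,\infty)$ of positive length such that:*

*(i) the problem has ratio at most $\kappa$ on $[-R,R]$;*

*(ii) $X$ contains no stationary point;*

*(iii) if $x^0\in X$ and $\beta_k\in J$ for all $k$, then Algorithm A never leaves $X$.*

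*Proof* Choose $\kappa_1\in(0,\kappa)$ with $\sigma<\kappa_1/(1+\kappa_1)$. Then
$$I=\Big(\frac2{1+\kappa_1},\ 2(1-\sigma)\Big)$$
is a nonempty open subinterval of $(1,2)$. Take any compact interval $J\subset I$ of positive length. Use (11) with $n=1$, $N=0$, $f_0(z)=z^2/2$ and $p=\kappa_1\Pi$. Lemma 5.1 gives (i) for large $A$.

Put $D(x)=x+\kappa_1\Pi(x)$, so that $|D(x)|\ge r$ on $X$. By (12), for $y\in G(x)$ the quadratic $\varphi=y^TF$ satisfies
$$\varphi''=1+o(1),\qquad\varphi'(x)=(1+o(1))D(x),$$
as $A\to\infty$, uniformly in $x\in X$. Hence $g(x)=(1+o(1))D(x)\ne0$, which is (ii).

For $x\in X$ and $\beta\in J$, the direction is $v=-bD(x)$ with $b=\beta(1+o(1))$. For large $A$, all these numbers $b$ lie in one compact subset of $I$. The full step passes (1) iff $\varphi''v^2/2\le-(1-\sigma)\varphi'(x)v$ for both generators. This reads $b\le2(1-\sigma)(1+o(1))$, so it holds for large $A$. The next iterate $x'$ therefore satisfies
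$$|x'|=(b-1)|x|+b\kappa_1\min\{|x|,1\}.$$
Consequently $|x'|\ge\big(b(1+\kappa_1)-1\big)\min\{|x|,1\}\ge r$, and $|x'|\le(1-2\sigma)R+2\le R$. This proves (iii). □

**Remark 5.1** *The same proof works if only the generator $y_{0,0}(x)$ is kept, and then $0$ is stationary. So the constant in Proposition 4.1 is sharp for every $\kappa<1$.*

Proposition 4.1 also shows that $\sigma=1/2$ suffices for a single weight whenever $\kappa<1$. With several generators a second mechanism appears. The objectives take turns in determining the direction, and they lead the iterates around a circle while each of them still passes the Armijo test.

**Theorem 5.2** *Let $0<\kappa\le1$, $0<\sigma<2\kappa^2-1$ and $R\ge1$. There are a problem (11) with $n=2$ and ratio at most $\kappa$ on $B(0,R)$, and a number $\beta>0$, with the following property. Algorithm A, with $\beta_k\equiv\beta$ and $x^0=(1,0)$, runs periodically through the vertices of a regular polygon inscribed in the unit circle. None of these vertices is stationary.*

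*Proof* We identify $\mathbb R^2$ with $\mathbb C$. Choose $\chi\in(0,\pi/4)$ such that $\kappa_1:=\cos\chi<\kappa$ and $\sigma_1:=2\kappa_1^2-1>\sigma$. Put
$$\omega=\kappa_1e^{i\chi},\qquad a=\tfrac12\tan\chi,\qquad p(x)=-\omega\,\Pi(x).$$
Then $p$ is bounded and $\kappa_1$-Lipschitz. Since $1+ia-\omega=a(\sin2\chi-i\cos2\chi)$, we have
$$|1+ia-\omega|=a,\qquad\operatorname{Im}\omega=(1+\sigma_1)a.\tag{13}$$

*The polygon.* For an integer $N\ge3$, let
$$x^k=e^{2\pi ik/N},\qquad s=|x^1-x^0|,\qquad d^k=(x^{k+1}-x^k)/s.$$
The index $k$ ranges over $0,\dots,N-1$, and $k+1$ is read modulo $N$. Note that $\langle x^k,d^k\rangle=-s/2$. Define
$$q_j=(1-\omega)x^j+ad^j\ \ (0\le j<N),\qquad q_N=0,\qquad b_{jk}=\langle\omega x^k+q_j,d^k\rangle.$$
In particular, $b_{kk}=a-s/2$.

As $N\to\infty$, we have $s\to0$ and $d^0\to i$. By rotational symmetry and (13),
$$\langle\omega x^k,d^k\rangle=\langle\omega,d^0\rangle\to(1+\sigma_1)a,\qquad|q_j|\le|1-\omega+ad^0|\to a.$$
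Thus $b_{jk}\ge\sigma_1a-o(1)$, uniformly in $j$ and $k$. We fix $N$ so large that, for all $j$ and $k$,
$$b_{Nk}>a,\qquad b_{jk}>\sigma\max\{a,\ b_{jk}+s/2\}.\tag{14}$$

*The objectives.* Let $0<\varepsilon<1-\cos(2\pi/N)$. Take a convex $C^\infty$ function $h:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,1-\varepsilon]$ and has $h'(1)=1$. Then $0\le h(1)\le\varepsilon$. For $0\le j\le N$, define
$$\alpha_{jk}=\frac2s\max\Big\{0,\ a-b_{jk}-\frac s2\Big\},\qquad f_j(z)=\frac{|z|^2}2-\langle q_j,z\rangle+\sum_{k=0}^{N-1}\alpha_{jk}\,h(\langle z,x^k\rangle).$$
These functions are $C^\infty$ and $1$-strongly convex. Near the vertex $x^k$, only the $k$th term of the sum can be nonzero.

Let $\varphi_{jk}(z)=f_j(z)+\langle p(x^k),z\rangle$. Then
$$\nabla\varphi_{jk}(x^k)=(1+\alpha_{jk})x^k-q_j-\omega x^k.$$
Since $\alpha_{kk}=0$, it follows that
$$\nabla\varphi_{kk}(x^k)=-ad^k,\qquad-\langle\nabla\varphi_{jk}(x^k),d^k\rangle=\max\{a,\ b_{jk}+s/2\}.\tag{15}$$
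Moreover,
$$\varphi_{jk}(x^k)-\varphi_{jk}(x^{k+1})=sb_{jk}+(\alpha_{jk}-\alpha_{j,k+1})h(1).$$
The numbers $\alpha_{jk}$ do not depend on $\varepsilon$. By (14) and (15), we can therefore fix $\varepsilon$ so small that, for all $j$ and $k$,
$$\varphi_{jk}(x^k)+\sigma\langle\nabla\varphi_{jk}(x^k),x^{k+1}-x^k\rangle-\varphi_{jk}(x^{k+1})>0.\tag{16}$$

*The run of the algorithm.* Consider problem (11) for these data, with $A$ large. By Lemma 5.1, it has ratio at most $\kappa$ on $B(0,R)$. All the vectors $w_{j,0}(x^k)$ have the same norm $\varrho=(1+\kappa_1^2/A^2)^{1/2}$. By (12) and (15), the corresponding generators satisfy
$$-y^T\nabla F(x^k)d^k\ge a/\varrho.\tag{17}$$
Because $b_{Nk}>a$, the two generators with $u\ne0$ also satisfy (17) when $A$ is large. For $y=y_{k,0}(x^k)$, we have $\nabla F(x^k)^Ty=-ad^k/\varrho$. Hence
$$g(x^k)=-ad^k/\varrho\ne0.$$

With $\beta=\varrho s/a$, the direction at $x^k$ is $v^k=x^{k+1}-x^k$. For large $A$, the finitely many strict inequalities (16) survive the addition of $\langle u,\cdot\rangle/A$ to $\varphi_{Nk}$. By (12), the test (1) then accepts the full step. So the iterate after $x^k$ is $x^{k+1}$. □

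To summarize, call $\sigma\in(0,1)$ *safe* for $\kappa$ iff the following holds in all dimensions. Whenever Algorithm A generates an infinite sequence in a set on which the problem has ratio at most $\kappa$, all its accumulation points are stationary. Let $\sigma^*(\kappa)$ be the infimum of the safe values.

**Corollary 5.1** *A safe value exists if and only if $\kappa<1$. Moreover,*
$$\sigma^*(\kappa)=\frac\kappa{1+\kappa}\qquad\text{for }0<\kappa\le\frac12,$$
$$\max\Big\{\frac\kappa{1+\kappa},\ 2\kappa^2-1\Big\}\le\sigma^*(\kappa)\le\max\Big\{\frac12,\ \kappa^2\Big\}\qquad\text{for }\frac12<\kappa<1.$$
*In particular, $1-\kappa^2\le1-\sigma^*(\kappa)\le2(1-\kappa^2)$ for $1/\sqrt2\le\kappa<1$.*

*Proof* Theorem 4.1 gives the upper bounds, and Theorems 5.1 and 5.2 give the lower bounds. Theorem 5.2 with $\kappa=1$ excludes every $\sigma\in(0,1)$, and the class of problems grows with $\kappa$. □

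**Remark 5.2** *Suppose that the inequality in (H1) is assumed, with modulus $\mu_0$, for $y\in G(x+t(z-x))$ instead of $y\in G(x)$. This is the strong form of [2, Definition 3.1]. Keep (H2) and (H3), and let $LM\le\kappa_0\mu_0$ with $0<\kappa_0\le1/6$.*

*The bracket in (H1) has norm at most $2Mt(1-t)\|z-x\|$, and the two sets of generators are within distance $L\|z-x\|$. Hence (H1) holds with $\mu=\mu_0-4LM$, and the ratio is at most $\kappa_0/(1-4\kappa_0)\le1/2$. Theorem 4.1 therefore applies if $\sigma>\kappa_0/(1-3\kappa_0)$. The example of Theorem 5.1 is also strongly convex in this sense, so failure is possible if $\sigma<\kappa_0/(1+\kappa_0)$. For this notion, the threshold is thus $\kappa_0+O(\kappa_0^2)$.*

## 6 Concluding Remarks

For strongly convex problems, slow variation of the order can take the place of the common cone assumed in [2], and it yields linear convergence of the whole sequence. The price is a lower bound on the Armijo parameter, which Theorems 5.1 and 5.2 show to be unavoidable. As $\kappa\to1$, the critical parameter tends to $1/2$ for a single variable weight, but to $1$ for pointed cones.

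We have not determined $\sigma^*(\kappa)$ for $1/2<\kappa<1$, nor whether the critical value itself is safe. The number of objectives in Theorem 5.2 depends on $\sigma$ and $\kappa$, and we do not know whether the critical parameter still tends to one when that number is fixed.
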